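# A Short Proof of the Multi-Source Domain Adaptation Bound for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the hypothesis-discrepancy bound of Richard, de Mathelin, Hébrail, Mougeot and Vayatis for adaptation from several sources. We derive it from two triangle inequalities and Hoeffding's lemma, which we also prove. The argument needs neither McDiarmid's inequality nor symmetrization, and it shows that the Rademacher term of the bound can be deleted. We then show by a short induction, with no ghost sample, that if this term is kept, the bound holds for all hypotheses simultaneously with the same constants. We finally settle an ambiguity in the original statement about the weighted labelling function.

## 1 Introduction

In multi-source domain adaptation, a predictor is trained on labelled samples from several distributions and then used on a target distribution for which no label is known. Theorem 1 of Richard et al. [11] bounds its target risk in terms of a weighted average of the empirical source risks and a quantity called hypothesis-discrepancy. It continues the single-source theory of [2] and [8], and it is close to the weighted bounds of [7], [12] and [13].

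The proof in [11] has three stages: a comparison of population risks, McDiarmid's inequality, and a symmetrization with a ghost sample. The last two form the standard route to bounds of this kind.

This note makes two contributions. The first is a proof that replaces these two stages by a bound on a sum of independent variables. This is possible because the theorem fixes the hypothesis before the sample is drawn, and the resulting bound is stronger (Theorem 1). The second concerns the version in which the hypothesis may depend on the sample, which [11] does not state but which training requires. There we replace both stages by a single induction (Theorem 2). Both proofs are self-contained and assume no concentration or symmetrization theorem.

## 2 Multiple Source Domain Adaptation without Symmetrization

**Setting.** There are $K$ source domains $(p_k,f_k)$ and a target domain $(p_t,f_t)$, each consisting of a distribution on $\mathcal X$ and a labelling function $\mathcal X\to\mathcal Y$. The loss $L:\mathcal Y\times\mathcal Y\to\mathbb R^+$ is symmetric and satisfies the triangle inequality. The hypothesis class is $\mathcal H$. A constant $M>0$ bounds $L(h(x),f_k(x))$ for all $k$, all $h\in\mathcal H$ and all $x$ in the support of $p_k$. As usual, all functions and suprema are taken to be measurable.

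We fix $\delta\in(0,1)$ and weights $\alpha_k\ge0$ with sum $1$, and put $p_\alpha=\sum_k\alpha_kp_k$. We write $\epsilon_k(h,h')=\mathbb E_{x\sim p_k}L(h(x),h'(x))$, and define $\epsilon_t$ and $\epsilon_\alpha$ in the same way from $p_t$ and $p_\alpha$. The sample consists of independent points $x_i^{(k)}\sim p_k$, for $i\le m$ and $k\le K$. The empirical risks are

$$\hat\epsilon_k(h,f_k)=\frac1m\sum_{i=1}^mL\big(h(x_i^{(k)}),f_k(x_i^{(k)})\big).$$

**Weighted labels.** Let $w_k=\alpha_k\,dp_k/dp_\alpha$. In [11] the weighted domain is labelled by $f_\alpha=\sum_kw_kf_k$, and its empirical risk is identified with $\sum_k\alpha_k\hat\epsilon_k(h,f_k)$. This allows two readings, and we treat them together.

- *Mixture.* The label $f_\alpha(x)$ equals $f_k(x)$ with probability $w_k(x)$, so each point keeps the label of its own source. This is the reading under which the identification in [11] is valid in general. Nothing more is assumed of $L$.
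- *Average.* The label $f_\alpha(x)$ is the point $\sum_kw_k(x)f_k(x)$ of a convex set $\mathcal Y$. Here we assume that each $L(y,\cdot)$ is convex, as it is for the absolute loss or any norm. Section 4 shows that without convexity the bound is false under this reading.

In both cases,

$$\epsilon_\alpha(h,f_\alpha)\le\mathbb E_{x\sim p_\alpha}\sum_kw_k(x)L(h(x),f_k(x))=\sum_k\alpha_k\epsilon_k(h,f_k).\tag{1}$$

This is an equality for the mixture and Jensen's inequality for the average. We use nothing else about $f_\alpha$.

**Objective.** We want to bound $\epsilon_t(h,f_t)$ by the empirical source risks. We first pass from the target to the sources, and then from the sources to the sample.

### 2.1 From the target to the sources

**Definition 1** ([11]). The hypothesis-discrepancy at $h\in\mathcal H$ and the ideal joint risk are

$$HDisc_{\mathcal H,L}(p_t,p_\alpha;h)=\sup_{h'\in\mathcal H}|\epsilon_t(h,h')-\epsilon_\alpha(h,h')|,\qquad\eta_{\mathcal H,\alpha}=\inf_{h_0\in\mathcal H}\big[\epsilon_\alpha(h_0,f_\alpha)+\epsilon_t(h_0,f_t)\big].$$

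We abbreviate the first to $HDisc(h)$.

**Proposition 1.** Every $h\in\mathcal H$ satisfies

$$\epsilon_t(h,f_t)\le\sum_k\alpha_k\epsilon_k(h,f_k)+HDisc(h)+\eta_{\mathcal H,\alpha}.$$

*Proof.* For any $h_0\in\mathcal H$,

$$\begin{aligned}\epsilon_t(h,f_t)&\le\epsilon_t(h,h_0)+\epsilon_t(h_0,f_t)\\&\le HDisc(h)+\epsilon_\alpha(h,h_0)+\epsilon_t(h_0,f_t)\\&\le HDisc(h)+\epsilon_\alpha(h,f_\alpha)+\epsilon_\alpha(h_0,f_\alpha)+\epsilon_t(h_0,f_t).\end{aligned}$$

Take the infimum over $h_0$ and apply (1). □

### 2.2 The multi-source bound

Let $\mathcal H_k=\{x\mapsto L(h(x),f_k(x)):h\in\mathcal H\}$. With independent uniform signs $\sigma_i$, independent of the sample, its Rademacher complexity is

$$\mathcal R_m(\mathcal H_k)=\mathbb E\sup_{g\in\mathcal H_k}\frac1m\sum_{i=1}^m\sigma_ig(x_i^{(k)}).$$

It is nonnegative, since each sum has mean zero. The definition printed in [11] omits the factor $1/m$, which only weakens the bound below.

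Theorem 1 of [11] states that for each $h\in\mathcal H$, with probability at least $1-\delta$,

$$\epsilon_t(h,f_t)\le\sum_k\alpha_k\hat\epsilon_k(h,f_k)+HDisc(h)+\eta_{\mathcal H,\alpha}+2\sum_k\alpha_k\mathcal R_m(\mathcal H_k)+\|\alpha\|_2M\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{2}$$

**Theorem 1.** For each $h\in\mathcal H$, with probability at least $1-\delta$,

$$\epsilon_t(h,f_t)\le\sum_k\alpha_k\hat\epsilon_k(h,f_k)+HDisc(h)+\eta_{\mathcal H,\alpha}+\|\alpha\|_2M\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{3}$$

In particular, (2) holds.

*Proof.* We first prove Hoeffding's lemma: if $W$ takes its values in an interval of length $c$, then

$$\ln\mathbb Ee^W\le\mathbb EW+c^2/8.\tag{4}$$

The function $\psi(s)=\ln\mathbb Ee^{sW}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EW$. Its second derivative is the variance of $W$ under the probability with density $e^{sW-\psi(s)}$. This is at most $c^2/4$, because $W$ stays within $c/2$ of the midpoint of the interval. Taylor's formula gives (4).

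Now index the $N=Km$ sample points by $j=(k,i)$, and set

$$Z_j(h)=\frac{\alpha_k}mL\big(h(x_i^{(k)}),f_k(x_i^{(k)})\big),\qquad c_j=\frac{\alpha_kM}m,\qquad v=\sum_jc_j^2=\frac{\|\alpha\|_2^2M^2}m.$$

The $Z_j(h)$ are independent and lie in $[0,c_j]$. The last term of (3) is $r=\sqrt{v\ln(1/\delta)/2}$. By Proposition 1, (3) can fail only if

$$\phi(h):=\sum_k\alpha_k\big[\epsilon_k(h,f_k)-\hat\epsilon_k(h,f_k)\big]=\sum_j\big[\mathbb EZ_j(h)-Z_j(h)\big]$$

exceeds $r$. With $\lambda=4r/v$, Markov's inequality, independence and (4) give

$$\mathbb P(\phi(h)>r)\le e^{-\lambda r}\prod_j\mathbb Ee^{\lambda(\mathbb EZ_j(h)-Z_j(h))}\le e^{-\lambda r+\lambda^2v/8}=e^{-2r^2/v}=\delta.\qquad\square$$

This completes the proof of the theorem of [11]. The symmetrization in that paper serves to bound $\mathbb E\phi(h)$, which is zero.

The one probabilistic step that remains is contained in the statement of Theorem 1. Take $K=1$, $p_t=p_1$, $f_t=f_1=0$, the absolute loss and $\mathcal H=\{0,h\}$ with $0\le h\le M$. Then (3) is exactly Hoeffding's inequality for the variables $h(x_i^{(1)})$.

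## 3 A uniform bound for Multi-Source Domain Adaptation

Theorem 1, like the original, does not cover a hypothesis chosen after seeing the sample. We now show that (2) does hold for such a hypothesis.

### 3.1 One sample point at a time

A centred variable $\mathbb EZ-Z$ is the midpoint of $2\mathbb EZ$ and $-2Z$. By convexity, this observation produces both the random sign and the factor $2$ in (2).

**Proposition 2.** Let $Z_1,\dots,Z_N$ be independent random functions on $\mathcal H$ with $0\le Z_j\le c_j$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the $Z_j$. For a bounded function $u$ on $\mathcal H$ and $0\le n\le N$, put

$$F_n(u)=\mathbb E\sup_{\mathcal H}\Big(u+2\sum_{j\le n}\sigma_jZ_j\Big).$$

Then

$$\ln\mathbb E\exp\sup_{\mathcal H}\Big(u+\sum_{j\le n}(\mathbb EZ_j-Z_j)\Big)\le F_n(u)+\frac18\sum_{j\le n}c_j^2.\tag{5}$$

*Proof.* For $n=0$ both sides equal $\sup u$. For $n\ge1$, write $F=F_{n-1}$ and $W=F(u+\mathbb EZ_n-Z_n)$, which is a function of $Z_n$ alone. Condition on $Z_n$ and apply the induction hypothesis to $u+\mathbb EZ_n-Z_n$. This bounds the left side of (5) by $\ln\mathbb Ee^W+\frac18\sum_{j<n}c_j^2$.

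Since $0\le Z_n\le c_n$, the variable $W$ lies between $F(u+\mathbb EZ_n)-c_n$ and $F(u+\mathbb EZ_n)$. So (4) gives $\ln\mathbb Ee^W\le\mathbb EW+c_n^2/8$.

Finally, a supremum of averages is at most the average of the suprema. Using this twice,

$$\begin{aligned}\mathbb EW&\le\tfrac12F(u+2\mathbb EZ_n)+\tfrac12\mathbb EF(u-2Z_n)\\&\le\tfrac12\mathbb EF(u+2Z_n)+\tfrac12\mathbb EF(u-2Z_n)=F_n(u).\qquad\square\end{aligned}$$

### 3.2 All hypotheses at once

**Theorem 2.** With probability at least $1-\delta$, inequality (2) holds simultaneously for all $h\in\mathcal H$.

*Proof.* Keep $Z_j,\phi,v,r,\lambda$ from the proof of Theorem 1, and let $\rho=2\sum_k\alpha_k\mathcal R_m(\mathcal H_k)$. Taking a separate supremum for each source gives $F_N(0)\le\rho$. Hence (5), applied to the functions $\lambda Z_j$ with $u=0$, gives

$$\ln\mathbb Ee^{\lambda\sup\phi}\le\lambda\rho+\lambda^2v/8.$$

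By Markov's inequality, $\mathbb P(\sup\phi>\rho+r)\le e^{-\lambda r+\lambda^2v/8}=\delta$. Outside this event, Proposition 1 gives (2) for every $h$. □

## 4 Averaged labels

Under the mixture reading, our theorems cover every loss allowed in [11]. The two readings coincide when the source labelling functions agree wherever the sources overlap. Under the average reading we assumed convexity, and no proof can dispense with this assumption.

**Proposition 3.** Let $\mathcal Y$ be convex, and let $L$ be a symmetric loss that satisfies the triangle inequality and $L(y,y)=0$. Read $f_\alpha$ as an average. Then the guarantee (2) holds for all choices of domains, $\mathcal H$, $h$, $\alpha$, $m$ and $\delta$ if and only if $L(y,\cdot)$ is convex for every $y$.

*Proof.* See Appendix A. □

## 5 Related works

**Discrepancy bounds.** The chain of inequalities in Proposition 1 is a standard one, going back to [2] and [8]. Zhang et al. [14] use this kind of argument with a supremum over a single hypothesis. Their disparity discrepancy is a one-sided form of $HDisc$ for the 0-1 loss. We claim no novelty for this step.

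**Weighted sources.** Hoeffding's inequality [5] is applied to the weighted empirical risk of a fixed classifier in [3] and [2]. The proof of (4) is the textbook one [4]. The ingredients of Theorem 1 are therefore classical, and our contribution is to observe that they suffice for the theorem of [11]. Weighted Rademacher bounds appear in [13], [7] and [12]. The bound of [12] is the closest to (2), with the same last two terms.

**Rademacher bounds.** The case $u=0$ of (5) is known. It is usually obtained by bounded differences [9] followed by symmetrization, the method of [1] and [6]. Applying (4) one coordinate at a time is also the mechanism behind [9]. The functional $F_n$ is an analogue, for independent variables, of the partially symmetrized potentials that Rakhlin, Shamir and Sridharan [10] use in online learning. Proposition 2 joins these ideas through the midpoint step, so that no ghost sample or exchange of sample points is needed. We do not know of this arrangement elsewhere.

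## 6 Conclusion

The multi-source bound of [11] follows from three lines of inequalities between risks and one application of Hoeffding's argument, and it holds without its Rademacher term. With that term, one induction makes it uniform over the hypothesis class. As in the original statement, the weights $\alpha$ are fixed before sampling in both results.

## A Proof of Proposition 3

*Proof.* Convexity is sufficient by Theorem 1. If it fails, there are $y,a,b\in\mathcal Y$ and $\theta\in(0,1)$ such that $z=\theta a+(1-\theta)b$ satisfies

$$L(y,z)>\theta L(y,a)+(1-\theta)L(y,b).\tag{6}$$

Let $\mathcal X$ be a single point, and identify functions with their values. Take

$$f_1=a,\quad f_2=b,\quad f_t=z,\quad\alpha=(\theta,1-\theta),\quad\mathcal H=\{y,z\},\quad h=y.$$

Then $HDisc(h)=0$ because $p_t=p_\alpha$, and $\eta_{\mathcal H,\alpha}=0$ because $f_\alpha=f_t\in\mathcal H$. Each $\mathcal H_k$ consists of constants in $[0,M]$, so

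$$\mathcal R_m(\mathcal H_k)\le\frac Mm\,\mathbb E\Big|\sum_{i=1}^m\sigma_i\Big|\le\frac M{\sqrt m}.$$

The sample is deterministic, so (2) would give

$$L(y,z)\le\theta L(y,a)+(1-\theta)L(y,b)+O(m^{-1/2}).$$

For fixed $\delta$ and large $m$, this contradicts (6). □

The failure can also occur with the unnormalized complexity printed in [11]. Take $L(y,y')=\big||y|-|y'|\big|$ on $\mathbb R$, with $a=1$, $b=-1$, $\theta=\frac12$ and $y=2$. Both classes $\mathcal H_k$ contain only the constant $1$, so their complexities vanish and we may take $M=1$. Then (2) reads $2\le1+\sqrt{\ln(1/\delta)/(4m)}$, which is false for $m>\frac14\ln(1/\delta)$.
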